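# Sharp $\mathcal M$-Undecomposability Constants for Gaussian Densities, with an Application to Balanced Splitting of Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chia and Nakano proved that the pseudo-volume $(\det\Sigma)^{1/2}$ of an elliptical unimodal density with finite second moments is at most the sum of the pseudo-volumes of its mixture components. We determine how far this can be improved for Gaussian densities with prescribed mixture weights. For $m$ components, the best dimension-free factor is the value of a minimization problem in $\mathbb R^{m-1}$. For two equal weights it is $2\sqrt{1-2/\pi}$, and it is attained in every dimension. We then consider $n$ Gaussian observations in $\mathbb R^d$, where $d\to\infty$ and $n/d^2\to c\in(0,\infty)$. With probability tending to one, every split into equal halves obeys the Chia–Nakano inequality if $c>3.472$, and some such split violates it if $c<c_-$. Here $c_-$ is expressed through the Sherrington–Kirkpatrick ground state energy and is numerically about $2.91$.

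## 1. Introduction

Chia and Nakano introduced $\mathcal M$-decomposability on the line in [1] and extended it to $\mathbb R^d$ in [2]. We begin by recalling their result.

The *pseudo-volume* of a density $f$ with covariance matrix $\Sigma_f$ is $V(f)=(\det\Sigma_f)^{1/2}$. Suppose that
$$f=\alpha_1g_1+\dots+\alpha_mg_m,\qquad m\ge2,\quad\alpha_i>0,\quad\textstyle\sum\alpha_i=1, \tag{1}$$
where the $g_i$ are densities. If $f$ is elliptical unimodal with finite second moments, then
$$V(g_1)+\dots+V(g_m)\ge V(f). \tag{2}$$
Such densities are therefore called *$\mathcal M$-undecomposable*. The clustering method of [2] splits a sample in two when the empirical version of (2) fails, up to a small tolerance.

If the weights are free, no factor larger than one can be put on the right of (2), because one component may be the restriction of $f$ to a tiny ball. In this paper we fix the weights and take $f$ to be Gaussian. Theorem 2.2 identifies the best dimension-free factor for every choice of weights, and Theorem 2.3 evaluates it for two equal weights as $1.2056\ldots$. Theorem 3.1 shows how this margin is lost in a sample. For splits into equal halves, it disappears at a sample size of order $d^2$, and we locate the constant between about $2.91$ and $3.472$.

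Clustering criteria with a separate determinant for each cluster go back to Scott and Symons [3]. The value $1-2/\pi$ is classical for the pooled variance of a split Gaussian on the line; see Hartigan [4]. The recent preprint [5] bounds the product of the two conditional variances for balanced splits of a scalar Gaussian mixture, and we claim no novelty for $d=1$. The difficulty in higher dimensions is that the components may have different covariances in many directions, so half-spaces must compete with all quadrics.

Translations have been used as test variations for Gaussian perimeter and noise stability by Barchiesi, Brancolini and Julin [6], Milman and Neeman [7], and Heilman and Tarter [8]. We borrow this idea. In our problem the second variation can vanish, and we perturb the objective to remove the degeneracy.

For samples, we use the two Gaussian comparisons that Stojnic [9] applied to the Hopfield model. Replacing quadratic features by Gaussian ones follows Montanari and Saeed [10] and Bandeira and Maillard [11]; see [12, 13] for the recent sharp results on ellipsoid fitting. The idea of retaining a low-dimensional non-Gaussian part appears in [14]. In our problem that part is controlled by Proposition 2.4.

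Section 2 treats densities and Section 3 treats samples. Three technical lemmas are proved in the appendix. Throughout,
$$a=\sqrt{2/\pi},$$
$\varphi$ and $\Phi$ are the standard Gaussian density and distribution function, $\|\cdot\|$ is the Hilbert–Schmidt norm, and $\|\cdot\|_{\rm op}$ is the operator norm.

## 2. Gaussian Densities with Prescribed Weights

### 2.1. Partitions and Translations

Ratios of pseudo-volumes are affine invariant, so we may take $f$ to be the density of a standard Gaussian vector $X$. Decompositions (1) then correspond, through $w_i=\alpha_ig_i/f$, to *partitions with weights* $\alpha$. These are families of functions $w_i\ge0$ with $\sum w_i=1$ and $\mathbb Ew_i(X)=\alpha_i$.

Write $\mu_i,\Sigma_i$ for the mean and covariance of $g_i$, and set
$$M(w)=(\mathbb Ew_iX,\ \mathbb Ew_iXX^T)_{i\le m}.$$
The partitions with given weights form a weak-* compact convex set. On this set $M$ is continuous and every $\Sigma_i$ is positive definite. Hence the extrema considered below are attained.

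**Lemma 2.1 (Translations of an Optimal Partition).** *Let $w$ minimize $J(M(w))$ among partitions with weights $\alpha$, where $J$ is $C^2$ near $M(w)$. Evaluate derivatives of $J$ at $M(w)$, and write its linearization as $\nabla J\cdot M(w')=\sum_i\mathbb Ew_i'Q_i$, with polynomials $Q_i$ of degree at most two.*

*(a) There are constants $c_i$ such that $\sum_iw_i(Q_i+c_i)=\min_i(Q_i+c_i)$ almost everywhere.*

*(b) Let $v$ be orthogonal to every $\mu_i$. Let a dot denote differentiation at $\tau=0$ along $w(\cdot+\tau v)$. Then*
$$\dot\mu_i=(\Sigma_i-I)v,\qquad\nabla J\cdot\dot M=0,\qquad\nabla^2J[\dot M,\dot M]\ge\sum_i\alpha_i\,v^T(\nabla^2Q_i)\dot\mu_i .$$

The proof is in Section 5.1.

### 2.2. A Theorem for Any Number of Components

Define
$$\kappa(\alpha)=\min\prod_{i=1}^m\Big(\frac{V(g_i)}{\alpha_i}\Big)^{\alpha_i},$$
where the minimum is over decompositions, with weights $\alpha$, of the standard Gaussian density on $\mathbb R^{m-1}$.

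**Theorem 2.2 (Inequality with Prescribed Weights).** *For every Gaussian density $f$ on $\mathbb R^d$ and every decomposition (1),*
$$V(g_1)+\dots+V(g_m)\ge\kappa(\alpha)V(f).$$
*Moreover $\kappa(\alpha)>1$, and no larger constant is valid for all $d$.*

*Proof.* By the arithmetic–geometric mean inequality, $\sum V(g_i)\ge\prod(V(g_i)/\alpha_i)^{\alpha_i}$. We show that this product is at least $\kappa(\alpha)$. Adding unused coordinates, we may assume $d\ge m-1$.

For $\varepsilon>0$, take a minimizer of
$$J=\tfrac12\sum_i\alpha_i\big(\log\det\Sigma_i-\varepsilon|\mu_i|^2\big). \tag{3}$$
Here $\nabla^2Q_i=\Sigma_i^{-1}$. Along the straight line of moments with direction $\dot M$, the second derivative of $\Sigma_i$ is $-2\dot\mu_i\dot\mu_i^T$. Concavity of $\log\det$ therefore gives
$$\nabla^2J[\dot M,\dot M]\le-\sum_i\alpha_i\dot\mu_i^T(\Sigma_i^{-1}+\varepsilon I)\dot\mu_i .$$
Let $v$ be orthogonal to all the means. Since $v+\dot\mu_i=\Sigma_iv$ and $\sum\alpha_i\dot\mu_i=0$, Lemma 2.1(b) yields
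$$0\ge\sum_i\alpha_i\big\{(v+\dot\mu_i)^T\Sigma_i^{-1}\dot\mu_i+\varepsilon|\dot\mu_i|^2\big\}=\varepsilon\sum_i\alpha_i|\dot\mu_i|^2. \tag{4}$$
Thus $\Sigma_iv=v$ for every $i$.

Since $\sum\alpha_i\mu_i=0$, the means lie in a subspace $E$ of dimension $m-1$. Each $\Sigma_i$ is the identity on $E^\perp$, so the marginals on $E$ have the same pseudo-volumes as the $g_i$. The minimizer of (3) therefore has product at least $\kappa(\alpha)$. As $\sum\alpha_i|\mu_i|^2\le d$, letting $\varepsilon\to0$ proves the same bound for every partition.

Next, the differential entropy of a density $g$ on $\mathbb R^k$ is at most $\frac k2\log(2\pi e)+\log V(g)$, with equality only for Gaussians. Applying this to the components of a partition $w$ attaining $\kappa(\alpha)$ gives
$$\log\kappa(\alpha)\ge-\sum_i\mathbb Ew_i\log w_i\ge0.$$
Equality throughout would require Gaussian components together with $w_i\in\{0,1\}$ almost everywhere, which is impossible.

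For sharpness, replace this $w$ by $w^\varepsilon=(1-\varepsilon)w+\varepsilon\alpha$. Denote its covariances, pseudo-volumes and product by $\Sigma_i^\varepsilon$, $V_i^\varepsilon$ and $\kappa^\varepsilon$. Put $t_i=\log(\alpha_i\kappa^\varepsilon/V_i^\varepsilon)$, so that $\sum\alpha_it_i=0$.

Let $Y$ be standard Gaussian in $\mathbb R^N$, and let $\chi(Y)$ be the sign of $|Y|^2$ minus its median. Then $b_N=\mathbb E\chi(Y)|Y|^2\to\infty$. For large $N$, the functions
$$w_i^\varepsilon(x)+2\alpha_it_i\chi(y)/b_N$$
form a partition with weights $\alpha$ and covariances $\Sigma_i^\varepsilon\oplus(1+2t_i/N)I_N$. The sum of its pseudo-volumes tends to $\sum V_i^\varepsilon e^{t_i}=\kappa^\varepsilon$. Finally, $\kappa^\varepsilon\to\kappa(\alpha)$ as $\varepsilon\to0$. ∎

### 2.3. A Theorem for Two Equal Components

**Theorem 2.3 (Inequality on Gaussian Halves).** *If $f=\frac12g_1+\frac12g_2$ is a Gaussian density on $\mathbb R^d$, then*
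$$V(g_1)+V(g_2)\ge2\sqrt{V(g_1)V(g_2)}\ge2\sqrt{1-2/\pi}\;V(f).$$
*In every dimension, cutting along a hyperplane through the mean gives equality.*

We prove a stronger statement, which is needed for samples. Let $(Z,G)$ be standard Gaussian in $\mathbb R^k\times\mathbb R$. Let $\mathcal K_k$ be the compact convex set of triples
$$\delta=\mathbb E\sigma Z,\qquad\Delta=\mathbb E\sigma ZZ^T,\qquad s=\mathbb E\sigma G,$$
where $\sigma=\sigma(Z,G)\in[-1,1]$ and $\mathbb E\sigma=0$. Since a standard Gaussian variable has mean absolute value $a$,
$$|\delta|^2+s^2\le a^2. \tag{5}$$
Under the two components of the partition $(1\pm\sigma)/2$, the covariances of $Z$ are $\Sigma_\pm=I-\delta\delta^T\pm\Delta$. Define
$$\Pi(\delta,\Delta)=(\det\Sigma_+\det\Sigma_-)^{1/2},\qquad
\underline\rho(\gamma)=\min_{0\le u\le a}2\sqrt{1-a^2+u^2}\;e^{-(u+\gamma)^2/2}.$$

**Proposition 2.4.** *For all $k\ge1$, $\gamma\ge0$ and $(\delta,\Delta,s)\in\mathcal K_k$,*
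$$2\,\Pi(\delta,\Delta)^{1/2}e^{-(s+\gamma)^2/2}\ge\underline\rho(\gamma).$$

For $\gamma=0$ the minimum defining $\underline\rho$ is at $u=0$. Taking $\sigma$ to depend only on $Z$ therefore gives Theorem 2.3. A half-space has $|\delta|=a$ and $\Delta=0$, which gives the equality statement.

*Proof of Proposition 2.4.* Minimize
$$\tfrac12\log\Pi-\tfrac\varepsilon2|\delta|^2-\tfrac12(s+\gamma)^2 .$$
This is (3) for the variable $Z$, plus a concave function of $s$. The extra term leaves $\nabla^2Q_i$ unchanged and can only decrease $\nabla^2J$. Translating $Z$ by $v\perp\delta$ therefore gives (4) again, so $\Sigma_\pm v=v$.

Choose a unit vector $e$ with $\delta\in\mathbb Re$. Replacing $\sigma$ by $\mathbb E[\sigma\mid e\cdot Z,G]$ preserves $\Pi$ and $s$. Letting $\varepsilon\to0$, we see that it suffices to treat $k=1$. That case follows from (5) and the next lemma, with $u=|s|$. ∎

**Lemma 2.5 (The Planar Inequality).** *On $\mathcal K_1$ we have $\Pi\ge1-a^2+s^2$.*

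*Proof.* Put $p=1-\delta^2$, so that $\Pi=\sqrt{p^2-\Delta^2}$. For $0<\varepsilon\le0.1$, let $\sigma$ maximize
$$\Psi=\tfrac12(s^2-\Pi+\varepsilon\delta^2).$$
It suffices to show that $\Delta=0$ at the maximizer. Indeed, (5) then gives $2\Psi\le a^2-1+\varepsilon$, and we let $\varepsilon\to0$.

Suppose $\Delta\ne0$. Changing the signs of $\sigma$, $Z$ and $G$ as necessary, assume $\Delta>0$ and $\delta,s\ge0$. Set
$$D=\Delta/p\in(0,1),\qquad y=\sqrt{1-D^2},\qquad\lambda=D/y,\qquad b=(1/y+\varepsilon)\delta .$$
The linearization of $\Psi$ is $\mathbb E\sigma Q$, where $Q=bZ+\frac\lambda2Z^2+sG$. Apply Lemma 2.1 to $-\Psi$. Part (a) gives $\sigma=\operatorname{sgn}(Q-c)$ for some $c$. Whenever $v_1\delta+v_2s=0$, part (b) gives
$$\dot\delta=v_1\Delta+v_2\,\mathbb E\sigma ZG,\qquad b\dot\delta+\tfrac\lambda2\dot\Delta+s\dot s=0, \tag{6}$$
$$\dot s^2+\Big(\frac1y+\varepsilon\Big)\dot\delta^2+\frac{(\dot\Delta+2D\delta\dot\delta)^2}{2py^3}\le\lambda v_1\dot\delta. \tag{7}$$

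*Step 1: $\delta>0$.* If $\delta=0$, take $v=(1,0)$. Then $\dot\delta=D$, and (7) gives $\varepsilon D^2\le0$, a contradiction.

*Step 2: $y^2>2/3$.* Put $h=b/\lambda=\delta(1+\varepsilon y)/D>0$. The set $\{\sigma=-1\}$ has the form $\{R>0\}$, where
$$R=\tfrac12\{r^2-(Z+h)^2\},\qquad r=r(G)\ge0 .$$
It has probability $1/2$. Let $q_1=\mathbb E[e^{-R}\mid R>0]$ and $q_2=\mathbb E[Re^{-R}\mid R>0]$.

Fix $G$ and put $c_r=2\varphi(0)e^{-(r^2+h^2)/2}$. Direct integration over $|z+h|<r$ gives
$$\begin{aligned}
h\!\int e^{-R}\varphi&=c_r\sinh hr,&h^2\!\int Re^{-R}\varphi&=c_r(r\cosh hr-h^{-1}\sinh hr),\\
-\!\int z\varphi&=c_r\sinh hr,&-\!\int(z^2-1)\varphi&=c_r(r\cosh hr-h\sinh hr).
\end{aligned}$$
Averaging over $G$, we obtain
$$\delta=hq_1,\qquad\Delta=q_1-h^2(q_1-q_2).$$
Hence $q_1=D/(1+\varepsilon y)\le D$, and so $\Delta=pD\ge(1-h^2q_1^2)q_1$. It follows that $q_1-q_2\le q_1^3$.

Jensen's inequality gives $q_2\le-q_1\log q_1$, whence $1+\log q_1-q_1^2\le0$. The function $1+\log q-q^2$ is concave, positive at $1/2$ and zero at $1$. Since $q_1<1$, we conclude that $q_1<1/2$. Thus $D<0.55$ and $y^2>2/3$.

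*Step 3: $s>0$.* If $s=0$, then $r$ is constant. Put $x_1=r-h$ and $x_2=r+h$. The condition $\mathbb E\sigma=0$ says that
$$\Phi(x_1)-\tfrac12=1-\Phi(x_2),$$
and in particular $x_1>0$. From $e^{-r^2/2}\le q_1<1/2$ we get $x_2>r>1.17$. Then $1-\Phi(x_2)<0.122$, so $x_1<0.32$ and $x_2=2r-x_1>2$.

We also have $x_1\varphi(x_1)\le\Phi(x_1)-\frac12\le\varphi(x_2)/x_2$ and $h\le x_2/2$. Therefore
$$h\Delta=2h\{x_1\varphi(x_1)+x_2\varphi(x_2)\}\le(1+x_2^2)\varphi(x_2)\le5\varphi(2)<0.28.$$
On the other hand, $\delta=2\{\varphi(x_1)-\varphi(x_2)\}\in[0.6,a]$. Hence
$$h\Delta\ge\delta(1-\delta^2)\ge a(1-a^2)>0.28,$$
a contradiction.

*Step 4: the remaining case.* The value of $\mathbb E|Q-c|$ is unchanged when $(Z,G)$ is rotated. Differentiating in the angle gives $\mathbb E\sigma\{sZ-(b+\lambda Z)G\}=0$, that is, $\mathbb E\sigma ZG=s(\delta-b)/\lambda$.

Take $v=(1,-\delta/s)$. The first identity in (6) gives
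$$\frac{\dot\delta}D=p+\frac{\delta(b-\delta)}{\lambda D}\ge p+\frac{\delta^2}{1+y}=\frac{1+py}{1+y}=1-\frac{y\delta^2}{1+y}. \tag{8}$$
The second gives $\dot\Delta+2D\delta\dot\delta=-\frac{2y}D\{(y+\varepsilon)\delta\dot\delta+s\dot s\}$. With $K=pyD^2/2$, the first and third terms of (7) thus add up to
$$\dot s^2+\frac{\{(y+\varepsilon)\delta\dot\delta+s\dot s\}^2}K\ge\frac{y^2\delta^2\dot\delta^2}{s^2+K},$$
by Cauchy–Schwarz. Dividing (7) by $\lambda\dot\delta>0$ yields
$$\frac{\dot\delta}D\Big(1+\frac{y^3\delta^2}{s^2+K}\Big)\le1.$$
Together with (8), this implies $y^2+py^3\le s^2+K$. But Step 2 gives $y^2>a^2\ge s^2$ and $py^3>K$. This contradiction proves that $\Delta=0$. ∎

## 3. Application to Balanced Splitting of Samples

### 3.1. The Splitting Statistic

Let $F=\{X_1,\dots,X_n\}$ consist of independent observations from a Gaussian density on $\mathbb R^d$, with $n$ even. The pseudo-volume of a finite set is that of its empirical distribution. The statistic proposed in [2], restricted to equal halves, is
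$$\rho_n=\min\Big\{\frac{V(F_+)+V(F_-)}{V(F)}:\ F=F_+\sqcup F_-,\ |F_+|=|F_-|\Big\}.$$
Some restriction on sizes is necessary, since splitting off the point with the largest Mahalanobis distance always gives a ratio below one.

For an $n\times n$ matrix $\Xi$ of independent standard Gaussians, let
$$P_*=\lim_{n\to\infty}\frac1{\sqrt2\,n^{3/2}}\,\mathbb E\max_{\sigma\in\{\pm1\}^n}\sigma^T\Xi\sigma$$
be the Sherrington–Kirkpatrick ground state energy. The limit exists [15], and its numerically computed value is about $0.763$.

**Theorem 3.1 (Inequalities on Gaussian Samples).** *Suppose that $d\to\infty$ and $d/\sqrt{2n}\to\gamma\in(0,\infty)$. For every $\eta>0$, with probability tending to one,*
$$\underline\rho(\gamma)-\eta\le\rho_n\le2e^{-(P_*+\gamma)^2/2}+\eta .$$

**Corollary 3.2 (Critical Sample Size).** *Suppose that $d\to\infty$ and $n/d^2\to c\in(0,\infty)$. Put*
$$c_+=\frac1{2(\sqrt{2\log2}-a)^2}=3.471\ldots,\qquad c_-=\frac1{2(\sqrt{2\log2}-P_*)^2}.$$
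*If $c>c_+$, then $\mathbb P(\rho_n>1)\to1$. If $c<c_-$, then $\mathbb P(\rho_n<1)\to1$.*

The numerical value of $P_*$ gives $c_-\approx2.91$. The rigorous bound $P_*\ge2/\pi$ of [16] already gives $c_->1.7$.

*Proof of Corollary 3.2.* The second assertion is immediate. Since $\underline\rho$ is strictly decreasing, the first follows if $\underline\rho(\gamma_*)\ge1$ for $\gamma_*=\sqrt{2\log2}-a$. Writing $x=a^2-u^2$, we need
$$-\log(1-x)\le x\Big(1+\frac{2\gamma_*}{a+u}\Big),\qquad0\le u\le a.$$
As $-\log(1-x)\le x/\sqrt{1-x}$, it suffices that
$$(a+u)\{(1-a^2+u^2)^{-1/2}-1\}\le2\gamma_*=0.759\ldots.$$
The left side is at most $1.132\cdot0.659$ for $u\le1/3$, and at most $1.596\cdot0.452$ for $u\ge1/3$. Both products are below $0.75$. ∎

### 3.2. Quadratic Features

By affine invariance, assume that the $X_i$ are standard Gaussian. Constants may depend on $\gamma$, and random $o(1)$ terms tend to zero in probability. Let $\mathbb S$ be the space of symmetric $d\times d$ matrices. Its dimension $N$ satisfies $N/n\to\gamma^2$. The vectors
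$$\xi_i=(X_iX_i^T-I)/\sqrt2$$
are centered and have identity covariance in $\mathbb S$.

We use the following consequence of [17, Theorem 1 and Remark 2]. Suppose that $n$ independent isotropic vectors in $\mathbb R^N$ have uniformly subexponential one-dimensional marginals, and that their largest norm exceeds a fixed multiple of $\sqrt N$ with probability at most $e^{-\sqrt N}$. Then the matrix with these columns has operator norm $O(\sqrt n+\sqrt N)$, with probability tending to one as $N\to\infty$.

Chi-squared tail bounds verify these hypotheses for the $\xi_i$. Hence, with probability tending to one, for all $H\in\mathbb S$ and $u\in\mathbb R^n$,
$$\frac1n\sum\langle H,\xi_i\rangle^2\le C\|H\|^2,\qquad\Big\|\frac1n\sum u_i\xi_i\Big\|^2\le\frac Cn\sum u_i^2. \tag{9}$$
The same bounds hold for independent standard Gaussian vectors $W_i$ in $\mathbb S$, which we take independent of the sample. If $\bar X$ and $S$ are the sample mean and covariance, then $|\bar X|$, $\|S-I\|_{\rm op}$ and $\max_i\big||X_i|^2/d-1\big|$ are all $o(1)$.

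Call $\sigma\in\{\pm1\}^n$ *balanced* if $\sum\sigma_i=0$. For such $\sigma$ put
$$\hat\delta=\frac1n\sum\sigma_iX_i,\qquad\hat\Delta=\frac1n\sum\sigma_iX_iX_i^T=\frac{\sqrt2}n\sum\sigma_i\xi_i .$$
Define $\delta',\Delta'$ as the corresponding first and second signed moments of the whitened points $S^{-1/2}(X_i-\bar X)$. Then
$$V(F_\pm)/V(F)=\det(I-\delta'\delta'^T\pm\Delta')^{1/2}. \tag{10}$$
With probability tending to one, uniformly in $\sigma$,
$$|\hat\delta|+\|\hat\Delta\|\le C_0,\qquad|\delta'-\hat\delta|+\|\Delta'-\hat\Delta\|=o(1). \tag{11}$$

In the next two lemmas, $U$ ranges over $k\times d$ matrices with orthonormal rows. Their proofs are in Sections 5.2 and 5.3.

**Lemma 3.3 (Gaussian Replacement).** *Fix $k$, $t\ge0$, and finitely many polynomials $q_l$ on $\mathbb R^k$ of degree at most two. Let $\mathcal H_n\subset\mathbb S$ be nonempty deterministic sets on which $\|H\|=1$ and $\|H\|_{\rm op}\le\varepsilon_n$, where $\varepsilon_n\to0$. Put*
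$$A(\zeta)=\sup_{U,\ H\in\mathcal H_n}\ \min_l\frac1n\sum_i|q_l(UX_i)+t\langle H,\zeta_i\rangle|.$$
*Then $A(\xi)-A(W)\to0$ in probability.*

**Lemma 3.4 (From Samples to Densities).** *Given $k$ and $\eta,\eta'>0$, there is $\varepsilon\in(0,1]$ such that the following holds for large $n$ with probability at least $1-\eta'$. For every balanced $\sigma$, every $U$, and every $H\in\mathbb S$ with $\|H\|=1$ and $\|H\|_{\rm op}\le\varepsilon$, some $(\delta,\Delta,s)\in\mathcal K_k$ satisfies*
$$|U\hat\delta-\delta|\le\eta,\qquad\|U\hat\Delta U^T-\Delta\|\le\eta,\qquad\langle H,\hat\Delta\rangle/\sqrt2\le s+\gamma+\eta .$$

### 3.3. Proof of the Lower Bound in Theorem 3.1

We first record a continuity property. For a triple in $\mathcal K_k$, every one-dimensional marginal of either component has density at most $2\varphi(0)=a$. Its variance is therefore at least $1/(12a^2)>1/8$; see [2]. Thus $\Sigma_\pm\succeq I/8$.

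The gradients of $\log\Pi$ with respect to $\delta$ and $\Delta$ are $-(\Sigma_+^{-1}+\Sigma_-^{-1})\delta$ and $-\Sigma_+^{-1}\Delta\Sigma_-^{-1}$. Hence $\log\Pi$ has a dimension-free Lipschitz constant on the convex set
$$\{(\delta,\Delta):\Sigma_\pm\succeq I/16,\ \|\Delta\|\le C_0+1\}. \tag{12}$$

Fix a small $\eta>0$ and an integer $\ell\ge C_0^2/\eta^2$. Choose $1=k_1<\dots<k_{\ell+1}$ recursively as follows. Let $\varepsilon_j$ be given by Lemma 3.4 for $k_j$, $\eta$ and $\eta'=\eta/\ell$, and require $C_0/\sqrt{k_{j+1}}\le\eta\varepsilon_j$. With probability at least $1-\eta-o(1)$, (11) and all $\ell$ conclusions of that lemma hold. We work on this event.

Let $\sigma$ be balanced, and order the eigenvalues $\lambda_i$ of $\hat\Delta$ by decreasing absolute value. For some $j\le\ell$,
$$\sum_{k_j\le i<k_{j+1}}\lambda_i^2\le\eta^2.$$
Write $\hat\Delta=\Delta_1+\Delta_2+\Delta_3$, according as $i$ lies below, within or above this range. Then $\|\Delta_2\|\le\eta$ and $\|\Delta_3\|_{\rm op}\le\eta\varepsilon_j$.

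Let $P=U^TU$ be a projection of rank $k_j$ whose range contains $\hat\delta$ and the first $k_j-1$ eigenvectors. Put $T=(I-P)\Delta_3(I-P)$. Since $\Delta_3P$ has rank at most one,
$$\|\hat\Delta-P\hat\Delta P-T\|\le3\eta. \tag{13}$$
If $\|T\|\ge\eta$, take $H=T/\|T\|$. Otherwise take $H=\pm I/\sqrt d$, with the sign chosen so that $\langle H,\hat\Delta\rangle\ge0$. In both cases, for large $d$, we have $\|H\|_{\rm op}\le\varepsilon_j$ and $\langle H,\hat\Delta\rangle\ge\|T\|-3\eta$.

Lemma 3.4 now supplies $(\delta,\Delta,s)\in\mathcal K_{k_j}$ with $\|T\|/\sqrt2\le s+\gamma+4\eta$. By (11) and (13), in an orthonormal basis extending the rows of $U$, the pair $(\delta',\Delta')$ is within $O(\eta)$ of $(\delta\oplus0,\Delta\oplus T)$. For small $\eta$, both pairs lie in (12). Since $\|T\|_{\rm op}\le\eta$,
$$\begin{aligned}
\log\Pi(\delta',\Delta')&\ge\log\Pi(\delta,\Delta)+\tfrac12\log\det(I-T^2)-O(\eta)\\
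&\ge\log\Pi(\delta,\Delta)-(s+\gamma)^2-O(\eta).
\end{aligned}$$
By (10) and Proposition 2.4, the ratio for this split is at least
$$2\Pi(\delta',\Delta')^{1/2}\ge\underline\rho(\gamma)e^{-O(\eta)}.$$
The implied constants depend only on $\gamma$, and $\eta$ is arbitrary. ∎

### 3.4. Proof of the Upper Bound in Theorem 3.1

*Step 1: a split with large $\|\hat\Delta\|$.* Let $\mathcal H_n$ consist of the traceless $H\in\mathbb S$ with $\|H\|=1$ and $\|H\|_{\rm op}\le d^{-1/4}$. Put
$$B(\zeta)=\max_{\sigma\text{ balanced},\,H\in\mathcal H_n}\frac1n\sum\sigma_i\langle H,\zeta_i\rangle
=\max_{H\in\mathcal H_n}\min_{c\in\mathbb R}\frac1n\sum|\langle H,\zeta_i\rangle-c|.$$
A minimizing $c$ is a median, and is bounded by (9). We may therefore restrict $c$ to a fixed finite grid, with arbitrarily small error. Lemma 3.3, with constant polynomials, gives $B(\xi)=B(W)+o(1)$.

The process $n^{-1/2}\sum\sigma_i\langle H,W_i\rangle$ has covariance $r_1r_2$, where $r_1=\sigma\cdot\sigma'/n$ and $r_2=\langle H,H'\rangle$. As in [9], compare it with
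$$2^{-1/2}\big(n^{-1}\sigma^T\Xi\sigma+\langle H,\Xi'H\rangle\big),$$
where $\Xi'$ is an independent matrix of standard Gaussians acting on the traceless subspace. This process has the same variance, and its covariance is $(r_1^2+r_2^2)/2\ge r_1r_2$. By Slepian's inequality, its expected maximum is at most $\sqrt n\,\mathbb EB(W)$.

Over all sign vectors and all traceless unit matrices, that expected maximum would be $(P_*+\gamma+o(1))\sqrt n$. This follows from the definition of $P_*$ and the asymptotics of the largest eigenvalue of a Gaussian symmetric matrix.

The two unrestricted maximizers, taken with random signs, are uniform on the cube and on the sphere. With probability tending to one, the first can be balanced by $o(n)$ sign changes and the second belongs to $\mathcal H_n$. Since $\mathbb E\|\Xi\|_{\rm op}^2$ and $\mathbb E\|\Xi'\|_{\rm op}^2$ are $O(n)$, the restrictions cost $o(\sqrt n)$ in expectation. Gaussian concentration of $B(W)$ now gives
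$$B(\xi)\ge P_*+\gamma-o(1). \tag{14}$$

*Step 2: controlling both pseudo-volumes.* Let $\xi_i^0$ be the traceless part of $\xi_i$. The matrices $(d/|X_i|^2)\xi_i^0$ depend only on the directions of the observations. Using only these directions, choose a balanced $\sigma^*$ maximizing $\|\sum\sigma_i(d/|X_i|^2)\xi_i^0\|$. By (9) and (14), it has $\|\hat\Delta\|\ge\sqrt2(P_*+\gamma)-o(1)$.

Using only $\sigma^*$, select $\lfloor\eta n\rfloor$ disjoint pairs of indices with opposite signs. Reversing any collection of these pairs gives a balanced vector. By (9) and (11), all these vectors satisfy
$$\|\Delta'\|\ge\sqrt2(P_*+\gamma)-O(\sqrt\eta). \tag{15}$$

The variables $\chi_i=(|X_i|^2-d)/\sqrt{2d}$ are independent of one another and of $\sigma^*$. They have mean zero and variance one, and are asymptotically Gaussian. Moreover,
$$\frac{\operatorname{tr}\hat\Delta}{\sqrt{2d}}=\frac1n\sum\sigma_i\chi_i .$$
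The unpaired indices contribute $o(1)$. Giving the plus sign to the larger $\chi_i$ in every pair makes the sum $2\eta/\sqrt\pi+o(1)$. The opposite choice makes it $-2\eta/\sqrt\pi+o(1)$.

By (11), the quantity
$$\Gamma=\operatorname{tr}\Delta'+\tfrac13\operatorname{tr}(\Delta'^3)=\operatorname{tr}\hat\Delta+o(\sqrt d)$$
has opposite signs at these two choices. Reversing one pair changes $\Delta'$ by $O(d/n)$ in trace norm, and hence changes $\Gamma$ by $o(1)$. Some intermediate choice therefore has $\Gamma=o(1)$.

Finally, $1+x\le\exp(x-x^2/2+x^3/3)$ for $x\ge-1$. For this choice, (10) gives
$$V(F_\pm)/V(F)\le\det(I\pm\Delta')^{1/2}\le\exp\big(\pm\tfrac12\Gamma-\tfrac14\|\Delta'\|^2\big).$$
Add the two bounds, use (15), and let $\eta\to0$. ∎

## 4. Conclusion

For Gaussian densities with prescribed weights, the constant one in (2) can be raised to $\kappa(\alpha)$, and no further without dependence on the dimension. For equal halves the value is $2\sqrt{1-2/\pi}$. This value does not extend to all elliptical unimodal densities: cutting a uniform disc along a diameter gives $1.057\ldots$.

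In the regime $n/d^2\to c$, even a rule restricted to equal halves finds spurious clusters in a single Gaussian sample when $c<c_-$. Admitting unequal splits or a positive tolerance cannot prevent this. The statement concerns the global minimum proposed in [2], rather than the EM approximation used there. We have not determined the behaviour for $c_-\le c\le c_+$, nor a closed form of $\kappa(\alpha)$ for other weights.

## 5. Appendix

### 5.1. Proof of Lemma 2.1

The feasible set is convex, so $w$ minimizes $L(w')=\sum\mathbb Ew_i'Q_i$ among partitions with weights $\alpha$. The minimum of $L$ is a finite convex function of the weights, and so has a subgradient $-(c_i)$ at the interior point $\alpha$. Thus $w$ minimizes $\sum\mathbb Ew_i'(Q_i+c_i)$ among partitions with arbitrary weights. This proves (a). From now on we absorb $c_i$ into $Q_i$.

For a polynomial $q$,
$$\mathbb E\,w_i(X+\tau v)q(X)=\mathbb E\,w_i(X)q(X-\tau v)e^{\tau v\cdot X-\tau^2|v|^2/2}.$$
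This is smooth in $\tau$, with derivative $\mathbb Ew_i\{(v\cdot X)q-\partial_vq\}$ at zero. Since $v\perp\mu_i$, the translated weights are $\alpha_i+O(\tau^2)$, and $\dot\mu_i=(\Sigma_i-I)v$.

Set $\Lambda(\tau,u)=\sum_i\mathbb Ew_i(X+\tau v)Q_i(X+uv)$. By (a), for each $u$ this is minimized at $\tau=u$. Hence $\Lambda_\tau(u,u)=0$, and at the origin
$$\Lambda_\tau=0,\qquad\Lambda_{\tau\tau}=-\Lambda_{\tau u}=-\sum_i\alpha_iv^T(\nabla^2Q_i)\dot\mu_i .$$
In particular, $\nabla J\cdot\dot M=0$.

It remains to restore the weights. The supports $A_i$ of the measures $w_i\,dx$ are nonempty closed sets covering $\mathbb R^d$, and $Q_i=\min_jQ_j$ on $A_i$. Join $i$ to $j$ when $A_i\cap A_j\ne\emptyset$. This graph is connected, because $\mathbb R^d$ is.

Fix $\eta>0$. For each edge of a spanning tree, choose a ball of radius at most one, centered at a fixed point of $A_i\cap A_j$, on which $|Q_i-Q_j|\le\eta$. For small $\tau$, both translated components have mass bounded away from zero on this ball. Transfers of mass $O(\tau^2)$ inside these balls therefore restore the weights. They change $M$ by $O(\tau^2)$ and $L$ by $O(\eta\tau^2)$, with constants independent of $\eta$.

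Minimality of $w$ and Taylor's formula give
$$0\le\tfrac12\tau^2\big(\Lambda_{\tau\tau}+\nabla^2J[\dot M,\dot M]\big)+O(\eta\tau^2)+o(\tau^2).$$
Divide by $\tau^2$, let $\tau\to0$, and then let $\eta\to0$. ∎

### 5.2. Proof of Lemma 3.3

Each $q_l(UX_i)$ has the form $c+\langle U^Tb,X_i\rangle+\langle U^TBU,\xi_i\rangle$, with fixed coefficients $c,b,B$. By (9) and the bounds on $S$ and $\bar X$, for $\zeta=\xi$ or $W$ the vector
$$n^{-1/2}\big(q_l(UX_i)+t\langle H,\zeta_i\rangle\big)_{i\le n}$$
is uniformly bounded and Lipschitz in $\theta=(U,H)$, with probability tending to one.

With arbitrarily small error, we may therefore truncate the absolute values at a constant $K$, and restrict $\theta$ to a deterministic net $\Theta$ of the parameter set with $\log|\Theta|=O(n)$. Let $\psi_i(\theta)$ be the vector, indexed by $l$, of truncated values for observation $i$.

For a large fixed $\beta$, put $m_\beta(x)=-\beta^{-1}\log\sum_le^{-\beta x_l}$. Up to a further error $O(1/\beta)$, the quantity $A$ equals
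$$\mathcal F=\frac1{\beta n}\log\sum_{\theta\in\Theta}\exp\Big\{\beta n\,m_\beta\Big(\frac1n\sum_i\psi_i(\theta)\Big)\Big\}.$$
Changing one observation changes $\mathcal F$ by at most $K/n$, so its variance is $O(1/n)$. It suffices to compare expectations.

Replace $(X_i,\xi_i)$ by $(X_i,W_i)$ one index at a time. The gradient of $m_\beta$ is a probability vector and its Hessian is bounded. Conditionally on the other observations, Taylor's formula gives
$$\beta n\mathcal F=\text{const}+\log\sum_\theta\nu(\theta)e^{\beta c_\theta\cdot\psi_i(\theta)}+O(1/n),$$
where $\nu$ and the $c_\theta$ are probability vectors not depending on observation $i$.

The sum lies in $[1,e^{\beta K}]$, where the logarithm is a uniform limit of polynomials. It is thus enough to prove, for each fixed $r$, that the replacement changes
$$\mathbb E\prod_{j\le r}e^{\beta c_j\cdot\psi_i(\theta_j)}$$
by $o(1)$, uniformly in the $\theta_j$ and the probability vectors $c_j$.

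The integrand is a bounded continuous function of $(U_jX_i,\langle H_j,\zeta_i\rangle)_{j\le r}$, and is uniformly Lipschitz in the $c_j$. For $\zeta=\xi$, a fixed linear combination of these variables has the form $b\cdot X_i+\langle H,\xi_i\rangle$, with $|b|+\|H\|=O(1)$ and $\|H\|_{\rm op}=o(1)$. In an eigenbasis of $H$, with eigenvalues $h_e$, its log characteristic function at one is
$$\sum_e\Big\{-\frac12\log(1-\mathrm i\sqrt2h_e)-\frac{\mathrm ih_e}{\sqrt2}-\frac{b_e^2}{2(1-\mathrm i\sqrt2h_e)}\Big\}
=-\frac{|b|^2+\|H\|^2}2+o(1).$$
The main term is the value for $\zeta=W$.

Any sequence of parameters has a subsequence along which the $c_j$ and the joint covariance matrix converge. Lévy's continuity theorem along such subsequences gives the required uniformity. Each replacement therefore changes $\mathbb E\mathcal F$ by $o(1/n)$. ∎

### 5.3. Proof of Lemma 3.4

If the lemma failed, it would fail along a subsequence with $\varepsilon=\varepsilon_n\to0$. It suffices to show that, in this situation, the points
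$$x=\big(U\hat\delta,\ U\hat\Delta U^T,\ \langle H,\hat\Delta\rangle/\sqrt2-\gamma\big)$$
are uniformly within $o(1)$ of the closed convex set $\mathcal K_k+\{(0,0,u):u\le0\}$.

These points are bounded. By separation and a finite net of unit functionals, we need only prove that $Lx\le\max_{\mathcal K_k}L+o(1)$, uniformly in $x$, for each fixed functional
$$L(\delta,\Delta,s)=b\cdot\delta+\langle B,\Delta\rangle+ts,\qquad t\ge0.$$
By Lemma 2.1(a), there is a constant $c$ such that $q(z)=b\cdot z+z^TBz-c$ satisfies
$$\max_{\mathcal K_k}L=\mathbb E|q(Z)+tG|.$$
Since $\sigma$ is balanced, Lemma 3.3 with this single polynomial gives
$$Lx\le A(\xi)-t\gamma=A(W)-t\gamma+o(1).$$

Condition on the $X_i$, and write the absolute values in $A(W)$ as a maximum over all sign vectors. Let $G_i$ and $W_0$ be further independent standard Gaussians in $\mathbb R$ and $\mathbb S$. The process $\sum\sigma_i\langle H,W_i\rangle$ has increment variances at most those of $\sum\sigma_iG_i+\sqrt n\langle H,W_0\rangle$, because
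$$1-r_1r_2\le(1-r_1)+(1-r_2)\qquad\text{for }r_1,r_2\le1.$$
The Sudakov–Fernique inequality states that, of two Gaussian processes with the same mean function, the one with larger increment variances has the larger expected supremum [18]. Together with Gaussian concentration, it gives
$$A(W)\le\sup_U\frac1n\sum_i\mathbb E_G|q(UX_i)+tG|+t\sqrt{N/n}+o(1).$$

For fixed $U$, the summands are independent and subexponential, with mean $\mathbb E|q(Z)+tG|$. A fixed deviation of their average has probability exponentially small in $n$. The average is Lipschitz in $U$, as in Section 5.2, and a net of fixed mesh has $e^{O(d)}=e^{o(n)}$ points. The supremum therefore converges in probability to $\mathbb E|q(Z)+tG|$. Since $\sqrt{N/n}\to\gamma$, the lemma follows. ∎

## References

1. N. Chia and J. Nakano, $\mathcal M$-decomposability and symmetric unimodal densities in one dimension, *Ann. Inst. Statist. Math.* 61 (2009).
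2. N. Chia and J. Nakano, $\mathcal M$-decomposability, elliptical unimodal densities, and applications to clustering and kernel density estimation, arXiv:0802.1669.
3. A. J. Scott and M. J. Symons, Clustering methods based on likelihood ratio criteria, *Biometrics* 27 (1971).
4. J. A. Hartigan, Asymptotic distributions for clustering criteria, *Ann. Statist.* 6 (1978).
5. *An information bound for balanced splitting of a Gaussian mixture*, arXiv:2612.29336.
6. M. Barchiesi, A. Brancolini and V. Julin, Sharp dimension free quantitative estimates for the Gaussian isoperimetric inequality, *Ann. Probab.* 45 (2017).
7. E. Milman and J. Neeman, The Gaussian double-bubble conjecture, arXiv:1801.09296.
8. S. Heilman and A. Tarter, Three candidate plurality is stablest for small correlations, *Forum Math. Sigma* 9 (2021).
9. M. Stojnic, Bounding ground state energy of Hopfield models, arXiv:1306.3764.
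10. A. Montanari and B. Saeed, Universality of empirical risk minimization, *COLT* (2022).
11. A. S. Bandeira and A. Maillard, Exact threshold for approximate ellipsoid fitting of random points, arXiv:2310.05787.
12. T. Misiakiewicz and G. G. Wen, The sharp SAT/UNSAT phase transition in random ellipsoid fitting, arXiv:2608.10184.
13. F. Koehler and Y. Sohn, Universality and sharp thresholds for ellipsoid fitting, arXiv:2608.27372.
14. G. G. Wen, H. Hu, Y. M. Lu, Z. Fan and T. Misiakiewicz, When does Gaussian equivalence fail and how to fix it, preprint (2025).
15. F. Guerra and F. L. Toninelli, The thermodynamic limit in mean field spin glass models, *Comm. Math. Phys.* 230 (2002).
16. M. Aizenman, J. L. Lebowitz and D. Ruelle, Some rigorous results on the Sherrington–Kirkpatrick spin glass model, *Comm. Math. Phys.* 112 (1987).
17. R. Adamczak, A. E. Litvak, A. Pajor and N. Tomczak-Jaegermann, Sharp bounds on the rate of convergence of the empirical covariance matrix, arXiv:1012.0294.
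18. R. A. Vitale, Some comparisons for Gaussian processes, *Proc. Amer. Math. Soc.* 128 (2000).
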